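# Provable limitations of smoothing for learning automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniformly random finite automata can be learned in polynomial time from labelled random words, while worst-case automata are hard. This paper studies the smoothed problem between the two: an adversary chooses an automaton with $n$ states, and each transition is then redrawn with probability $\rho$. For statistical queries we settle it in the negative. For every constant $\rho<1$, even weak learning has complexity $n^{\Omega(\log\log n)}$, and noisy gradient descent fails as well.

We also show that the natural exponentially hard instances do not survive smoothing at all. Take any permutation automaton whose action on pairs of states mixes in logarithmic time, and redirect a single transition at random. With high probability the result is learnable in polynomial time, for every labelling and every word length. For almost every permutation automaton, this one change lowers the complexity from $e^{\Omega(n\log n)}$ to polynomial. The first result starts from the cross-predictability of Abbe and Sandon. Its two-function form gives the lower bound, and its two-input form resembles a quantity in the analysis of the algorithm.

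## 1 Introduction

Learning a deterministic finite automaton from labelled examples is cryptographically hard [KV94], even when the inputs are uniform [DV21]. This led to the question of whether random automata are easier [AEKR10, FR17]. Cheng [Che26] recently answered it with a polynomial-time learner for uniformly random transition tables.

A uniformly random table has none of the structure of an automaton that one would want to learn. Smoothed analysis [ST04] asks for a stronger guarantee: the instance is arbitrary, and only part of it is randomized. We ask whether that is enough to learn automata.

### 1.1 Learning perturbed automata

An adversary picks an automaton with $n$ states over a fixed alphabet. Each transition is independently redirected, with probability $\rho$, to a uniform state. The learner sees uniform words of length $L$ with one label per word, and must predict the label of a new word.

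The case $\rho=0$ is the worst-case problem, and $\rho=1$ is the random one.

> Is there a constant $\rho<1$ at which all smoothed automata can be learned in polynomial time?

We show that the answer is no in the statistical query (SQ) model, the model in which [AEKR10] posed the random case. This holds even if $99\%$ of the transitions and all of the labels are redrawn.

### 1.2 An illustrative example

Suppose that every letter permutes the states. If the state is uniform at some time, it remains uniform after any fixed sequence of letters. The last letters of a long word then say essentially nothing about its label.

Now redirect one transition with letter $a$, from its target $t'$ to a new target $t$. Starting from a uniform state, reading $a$ makes $t$ twice as likely and $t'$ impossible. The bias is only $1/n$, and the learner never sees a state. Moreover, if the transition is chosen at random, the labels change on at most an $L/n$ fraction of the words on average. We show that this bias is nevertheless enough to learn, provided that pairs of states mix quickly.

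### 1.3 Insights about failures and successes of smoothing

Abbe and Sandon [AS18] associate with a random function $F$ and a random input $X$ the cross-predictability
$$
\mathrm{Pred}(F)=\mathbb E_{F,F'}\big(\mathbb E_XF(X)F'(X)\big)^2=\mathbb E_{X,X'}\big(\mathbb E_FF(X)F(X')\big)^2,\tag{1}
$$
where primes denote independent copies. It applies to distributions of targets, which makes it well suited to smoothed problems.

**Failing with small cross-predictability.** The first form of (1) concerns two automata reading one word. At any constant $\rho<1$, a few closed components with $s=\Theta(\log n)$ states survive the smoothing. The redrawn transitions eventually carry almost every word into one of them. A component of this size can have cross-predictability $O(1/s!)$, which is super-polynomially small in $n$.

**Succeeding with overlapping inputs.** The second form concerns one automaton reading two words. For a fixed table and random labels, $\mathbb E_FF(X)F(X')$ indicates whether the two words reach the same state. We let the words share their last $j$ letters. In a permutation automaton, shared letters never bring two states together. After one transition is redirected, the probability of meeting rises to $1$ as $j$ grows.

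This rise takes polynomially many letters, whereas a learner can only condition on logarithmically many. We bridge the gap by showing that the joint law of the two states satisfies an approximate linear recurrence of logarithmic length.

### 1.4 Related works

**Random automata.** Angluin and Chen [AC15] learn random automata when the final state is revealed. Fish and Reyzin [FR17] proposed a reduction to meeting times, with a cost exponential in the meeting time; see also [QS22]. The closest positive result is [Che26], which treats $\rho=1$. Our algorithm concerns worst-case tables with as little as one random entry. Its cost is polynomial in the meeting time.

**Permutation automata.** Giapitzakis, Fountoulakis, Nichani and Lee [GFNL25] prove SQ hardness over polynomially large alphabets by analysing the joint walk of two permutation automata. Lemma 3 follows their approach, with a different argument that works over a fixed alphabet. Their lower bound concerns unperturbed automata.

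**Smoothed learning.** Smoothing the input distribution helps for decision trees and DNF formulas [KST09]. Daniely, Srebro and Vardi [DSV23] show that small perturbations of the weights do not remove the hardness of neural networks. In our setting, almost all of the description of the target may be erased.

**Ideas used in the algorithm.** Prefix–suffix statistics are the basis of spectral learning [HKZ12]. Bounded linear representations and convex programs have been used to control errors along a sequence [MKKZ23, LM25, GLS25], in models where the learner has query access. The bias caused by one faulty entry of a permutation is exploited in cryptanalysis as persistent fault analysis [Z+18]. There the table is known and whole outputs are observed.

## 2 Results

### 2.1 Definitions and models

The alphabet $\Sigma$ has a fixed size $k\ge2$, and the state set $Q$ has size $n$. Asymptotic statements refer to $n\to\infty$.

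**Definition 1.** An automaton consists of a table $\delta:Q\times\Sigma\to Q$, an initial state $q_0$ and labels $f:Q\to\{\pm1\}$. Write $q\cdot w$ for the state reached from $q$ on the word $w$. The target is $F(x)=f(q_0\cdot x)$, and the input $X$ is uniform in $\Sigma^L$. A *permutation table* is one in which every letter acts bijectively.

**Definition 2.** The $(\rho,\rho')$-*smoothing* of an automaton redraws each transition uniformly with probability $\rho$, and each label uniformly with probability $\rho'$, all independently.

**Definition 3** [Kea98]. A statistical query is a function $\psi:\Sigma^L\times\{\pm1\}\to[-1,1]$. An oracle of tolerance $\tau$ returns $\mathbb E\,\psi(X,F(X))$ up to an error of at most $\tau$. An algorithm has *cost* $C$ if its running time, its inverse tolerance, and the time to evaluate its queries and its hypothesis are all at most $C$.

An SQ algorithm can be run on labelled examples with polynomial overhead, even under random classification noise [Kea98].

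### 2.2 Negative results

**Theorem 1.** *There is a constant $C=C(k)$ for which the following holds. Let $\rho\in(0,1)$ and $\rho'\in[0,1]$, possibly depending on $n$. Let $s$ be the largest even integer not exceeding*
$$
\min\Big\{n^{1/20},\ \frac{\ln n}{20k\ln(1/(1-\rho))}\Big\}.
$$
*Assume that $s\to\infty$ and $L\ge n^C$. For every algorithm making $B$ queries of tolerance $\tau$, there are an $n$-state automaton and a valid oracle such that the expected accuracy on the $(\rho,\rho')$-smoothing is at most*
$$
\frac12+\frac{9B}{\tau^2\sqrt{s!}}+o(1).
$$

**Corollary 1.** *For every constant $\rho\in(0,1)$, weakly learning smoothed automata requires $B/\tau^2=n^{\Omega(\log\log n)}$. When $\rho'=0$, noisy gradient descent with polynomial parameters, in the model of [AS18, Theorem 3], also fails to learn them weakly.*

### 2.3 Necessary limitations of negative results

The instances in Theorem 1 have small closed components. Expanding permutation automata behave very differently.

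The *pair chain* of a table is the Markov chain $P$ on $Q^2$ that moves $(p,q)$ to $(p\cdot a,q\cdot a)$ for a uniform letter $a$. A pair *merges* when it reaches the diagonal. Put $N=n(n-1)$.

**Definition 4.** A permutation table is $\kappa$-*expanding* if, for $m=\lceil\kappa\ln n\rceil$ and all off-diagonal pairs $x,y$,
$$
|P^m(x,y)-1/N|\le 1/(nN).
$$

**Theorem 2.** *Fix $\kappa$, let $\ln^9n\le\sigma\le n$, and put $K=\lceil4\ln n/\ln\sigma\rceil$. Take any $\kappa$-expanding permutation table and any set $Z$ of transitions with $1\le|Z|\le n/\sigma$. Redirect the transitions in $Z$ to independent uniform states.*

*With probability $1-o(1)$, the following holds simultaneously for all $q_0$, $f$, $L$ and $\varepsilon\in(0,1)$. An SQ algorithm that is given only $n,\kappa,\sigma,L,\varepsilon$ attains expected error at most $\varepsilon$, at cost $(nL/\varepsilon)^{O(K^2)}$.*

The cost is polynomial for any number of redirected transitions from $1$ to $n^{1-c}$, for fixed $c>0$. It is quasi-polynomial up to $n/\ln^9 n$.

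**Corollary 2.** *Let $n$ be even, let $f$ be balanced, and let $L=9kn^{12}$. Weakly learning a uniformly random permutation automaton requires $B/\tau^2=\Omega(\sqrt{n!})$. If one transition is redirected to a uniform state, then with probability $1-o(1)$ the automaton is learnable at cost $\mathrm{poly}(n,1/\varepsilon)$.*

Theorem 2 follows from a deterministic criterion, which does not require a permutation table.

**Definition 5.** Let $0<\eta\le1/4$ and $T\ge m$. A table is $(m,\eta,T)$-*two-mode* if both conditions below hold.

1. There are probability measures $\nu,\nu_\Delta$ on $Q^2$ and a function $\lambda:Q^2\to[0,1]$, vanishing on the diagonal, such that for every pair $x$,
$$
\|P^m(x,\cdot)-\lambda(x)\nu-(1-\lambda(x))\nu_\Delta\|_1\le\eta .
$$
2. Every pair merges within $T$ steps with probability at least $1/2$.

**Theorem 3.** *Let $D=\lceil D_0nLT/\varepsilon\rceil$, where $D_0$ is a large absolute constant, and set*
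$$
J=2+\Big\lceil\frac{50\ln D}{\ln(1/(2\eta))}\Big\rceil,\qquad \ell=mJ .
$$
*Given these parameters, an SQ algorithm learns every automaton with an $(m,\eta,T)$-two-mode table to expected error $\varepsilon$, at cost $\mathrm{poly}(k^\ell,D)$.*

**Remark 1.** Theorem 1 does not cover algorithms that use individual examples in unrestricted ways. Theorem 2 does not reach constant $\rho$. We do not know whether the bound $n^{\Omega(\log\log n)}$ is tight.

## 3 Proof techniques

The lower bound follows the null-model program of [AS18].

1. Reveal everything about the target except the tables of the components that survive smoothing.
2. Show that the remaining random function has small cross-predictability.
3. Conclude that the learner almost always receives the answers that it would receive under a null model, in which it cannot predict.

For the algorithm, we proceed as follows.

1. Express high powers of the pair chain through low powers.
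2. Deduce that short prefixes approximately span the state distributions that occur. Deduce also that a signed measure which is invisible to short suffixes is nearly invisible to long random ones.
3. Use a linear program to extend the statistics of short words to long words.
4. Use long random words, which merge all states, as names for individual states.

## 4 Cross-predictability and permutation automata

### 4.1 Learning from null answers

Write $\langle\phi,\phi'\rangle=\mathbb E_X\phi(X)\phi'(X)$. Identity (1) holds for real-valued random functions, as one sees by expanding the squares. The next lemma is the SQ form of the argument in [AS18], with a centering.

**Lemma 1.** *Let $F$ be a random $\pm1$-valued function, let $H$ be a fixed function into $[-1,1]$, and put $\Pi=\mathrm{Pred}(F-H)$. There is an oracle under which every algorithm with $B$ queries of tolerance $\tau$ has expected accuracy at most*
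$$
\frac12+\frac{\mathbb E|H(X)|+\Pi^{1/4}}2+\frac{B\sqrt\Pi}{\tau^2}.
$$

*Proof.* Put $G=F-H$. For a fixed $\phi$ with $|\phi|\le1$, Cauchy–Schwarz and (1) give
$$
\mathbb E\langle G,\phi\rangle^2=\mathbb E_{X,X'}\big[\phi(X)\phi(X')\,\mathbb E_GG(X)G(X')\big]\le\sqrt\Pi .
$$
Write a query as $\psi(x,y)=\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\le1$. The oracle returns the null answer $\mathbb E\psi_0+\langle H,\psi_1\rangle$ when it is valid, and the exact answer otherwise.

Fix the coins of the algorithm and run it on null answers. Its queries and its hypothesis $h$ then do not depend on $F$. By Markov's inequality, the actual run differs from this one with probability at most $B\sqrt\Pi/\tau^2$. Finally, $\mathbb E\langle F,h\rangle\le\mathbb E|H|+\Pi^{1/4}$. ∎

### 4.2 Two automata reading one word

**Lemma 2.** *Suppose that $k$ permutations of a set of size $M$ generate a group that contains a transitive perfect subgroup. Let $W$ be their averaging operator. For every $\phi$ of mean zero,*
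$$
\|W^t\phi\|_2\le\exp\Big(-\frac{\lfloor t/M^2\rfloor}{4kM^3}\Big)\|\phi\|_2 .
$$

*Proof.* The chain is irreducible. If its period is $d$, the action on the cyclic classes gives a homomorphism from the group to $\mathbb Z_d$. The perfect subgroup lies in the kernel, so it preserves every class. It is transitive, so $d=1$. By Wielandt's bound, any two points are joined by a word of length exactly $t_0=M^2$.

Let $\|\phi\|_2=1$ and $\phi_j=W^j\phi$. Write $A_w\phi(x)=\phi(x\cdot w)$. Each $A_a$ is an isometry, so
$$
\mathbb E_a\|A_a\phi_j-\phi_{j+1}\|_2^2=\|\phi_j\|_2^2-\|\phi_{j+1}\|_2^2 .
$$
Telescoping and Cauchy–Schwarz give, for every word $w$ of length $t_0$,
$$
\|A_w\phi-\phi_{t_0}\|_2\le\Delta:=\sqrt{kt_0(1-\|\phi_{t_0}\|_2^2)} .
$$
Hence $|\phi(y)-\phi_{t_0}(x)|\le\Delta$ for all $x,y$. Averaging over $y$ gives $|\phi_{t_0}(x)|\le\Delta$, so $\|\phi_{t_0}\|_2^2\le M\Delta^2$. This rearranges to $\|\phi_{t_0}\|_2^2\le1-1/(1+kM^3)$. Now iterate. ∎

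Let $\mathcal G_s$ be the set of permutation tables on $s$ states whose letters generate a group containing the alternating group $\mathrm{Alt}_s$. Dixon's theorem [Dix69] states that two uniform permutations generate such a group with probability tending to $1$. Thus $|\mathcal G_s|\ge(s!)^k/2$ for large $s$.

Call two tables *conjugate* if a renaming of the states turns one into the other.

**Lemma 3.** *Let $s$ be large and put $t_*=9ks^{12}$.*

*(a) Two independent uniform members of $\mathcal G_s$ are conjugate with probability at most $2/s!$.*

*(b) Let $\delta,\delta'\in\mathcal G_s$ be non-conjugate, and let $\tilde f$ be a $\pm1$ labelling minus its mean. For every state $z$ and every $t\ge t_*$,*
$$
\big|\mathbb E_{v\in\Sigma^t}\,\tilde f(\delta(z,v))\,\tilde f(\delta'(z,v))\big|\le1/s! .
$$

*(c) In a member of $\mathcal G_s$, every $t_*$-step transition probability is at least $1/(2s)$.*

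*Proof.* Part (a) holds because a table has at most $s!$ conjugates. Part (c) is Lemma 2 with $M=s$.

For (b), let $G$ and $G'$ be the groups of the two tables, and consider the subgroup of $G\times G'$ generated by the joint action of the letters. Let $G_0\triangleleft G$ and $G_0'\triangleleft G'$ be its intersections with the two factors. Goursat's lemma gives $G/G_0\cong G'/G_0'$. Each of $G_0,G_0'$ is trivial or contains $\mathrm{Alt}_s$. Comparing the orders of the quotients shows that the same alternative holds for both.

If both are trivial, the subgroup is the graph of an automorphism of the alternating or the symmetric group. For $s\ge7$, every such automorphism is conjugation by a permutation, which is excluded.

The subgroup therefore contains $\mathrm{Alt}_s\times\mathrm{Alt}_s$, which is perfect and transitive on the $s^2$ pairs. Apply Lemma 2 to $\tilde f\otimes\tilde f$, which has mean zero and norm at most $s$. The resulting bound is $s\exp(-\lfloor t/s^4\rfloor/(4ks^6))\le1/s!$. ∎

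## 5 Negative results for smoothed automata

We draw the adversary's automaton at random as follows.

- Form $\lfloor n^{2/5}/s\rfloor$ disjoint *blocks* of $s$ states. Give each block an independent uniform table from $\mathcal G_s$ and balanced labels.
- Let $O$ be the set of remaining states, and put $q_0\in O$. Send every transition out of $O$ to an independent uniform state of $Q$. Label $O$ arbitrarily.

After smoothing, the transitions out of $O$ are still independent and uniform. Call a block *intact* if none of its transitions is redrawn, and let $I$ be the union of the intact blocks. Each intact block is closed.

Let $\mathcal R$ record all the smoothed labels, which block transitions were redrawn, and the original and smoothed transitions out of $Q\setminus I$. Given $\mathcal R$, the tables of the intact blocks are independent and uniform in $\mathcal G_s$.

### 5.1 Absorption in the intact blocks

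**Lemma 4.** *For $C$ large enough, there is an event determined by $\mathcal R$, of probability $1-o(1)$, on which the run enters $I$ by time $\lfloor L/2\rfloor$ with probability at least $1-1/s!$.*

*Proof.* A block is intact with probability $(1-\rho)^{ks}\ge n^{-1/20}$. The expected number of intact blocks is at least $(1-o(1))n^{0.3}$. A Chernoff bound then gives $|I|\ge n^{0.3}$ with probability $1-o(1)$.

The probability that some redrawn block transition lands in a block is at most $kn^{0.4}n^{-0.6}=o(1)$. Assume that none does.

We claim that, with probability $1-o(1)$, every $q\in O$ has a path to $I$ of length at most $3\ln n$. Explore from $q$ by breadth-first search inside $O$. Call an exposed transition *wasted* if it lands in a block or on a state already seen.

- Let $j_0$ be least with $k^{j_0}\ge n^{0.02}$. The first $j_0$ levels expose $O(n^{0.02})$ transitions. Each is wasted with conditional probability at most $2n^{-0.6}$, so two or more are wasted with probability $O(n^{-1.16})$. Otherwise level $j_0$ has at least $n^{0.02}/2$ states.
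- While the current level has size $w<n^{0.8}$, each new transition is wasted with conditional probability $o(1)$. The next level therefore has at least $1.5w$ states, except with probability $e^{-\Omega(w)}$.
- Within $2.1\ln n$ levels we thus reach a level with at least $n^{0.8}$ states. Its transitions are unexposed, and they all miss $I$ with probability at most $\exp(-n^{0.1})$.

A union bound over $q$ proves the claim.

Now start in a block that is not intact. By Lemma 3(c), the walk in the original table uses a given redrawn transition at step $t_*+1$ with probability at least $1/(2ks)$. The smoothed walk agrees with it until the first use of a redrawn transition, at which point it enters $O$.

Hence, from every state, the walk enters $I$ within $t_*+1+3\ln n$ steps with probability at least $k^{-3\ln n}/(2ks)$. The number of steps and the inverse probability are both polynomial in $n$. For large $C$, the probability of avoiding $I$ until time $\lfloor L/2\rfloor$ is at most $e^{-n}\le1/s!$. ∎

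### 5.2 Proof of Theorem 1

Fix $\mathcal R$ in the event of Lemma 4. For each word, $\mathcal R$ determines when and where the run first enters $I$. Let $H(x)$ be the mean label of the intact block occupied at time $\lfloor L/2\rfloor$, and set $H(x)=0$ if there is none. Let $p_b$ be the probability that this block is $b$.

Draw $F$ and $F'$ independently given $\mathcal R$. Let $\chi_b$ indicate that their tables on block $b$ are conjugate. Given the input up to an entry time of at most $L/2$, the remaining suffix is uniform and has length at least $L/2\ge t_*$. Lemmas 3(b) and 4 give
$$
|\langle F-H,F'-H\rangle|\le4\sum_bp_b\chi_b+\frac2{s!} .
$$
Since $\sum_bp_b\chi_b\le1$, Lemma 3(a) yields
$$
\mathrm{Pred}(F-H\mid\mathcal R)\le32\cdot\frac2{s!}+\frac8{(s!)^2}\le\frac{65}{s!}.\tag{2}
$$

The smoothed labels are independent of the transitions. The mean label of a block has expectation $0$ and variance at most $1/s$. Hence $\mathbb E|H|\le s^{-1/2}=o(1)$ on average over $\mathcal R$.

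Apply Lemma 1 given $\mathcal R$ and average. This proves the stated bound on average over the adversary's automaton, and hence for some fixed automaton. ∎

### 5.3 Proof of Corollary 1

For constant $\rho$ we have $s=\Theta(\log n)$, so $s!=n^{\Theta(\log\log n)}$. This gives the first claim.

If $\rho'=0$, then $H=0$, and (2) bounds the cross-predictability of the target itself. Multiplying all labels by one uniform sign makes the output balanced and preserves (2).

Theorem 3 of [AS18] concerns gradient descent with inverse-polynomial Gaussian noise and with polynomial network size, step count, learning rate and overflow range. It states that this algorithm does not weakly learn a balanced distribution of cross-predictability $n^{-\omega(1)}$. Apply it given $\mathcal R$. ∎

## 6 Learning from collisions

Let $A_w$ be the matrix with entries $A_w(q,q')=\mathbf 1\{q\cdot w=q'\}$. Measures on $Q$ are row vectors, and $f$ is a column vector. For a matrix, $\|\cdot\|$ denotes the largest $\ell_1$ norm of a row, and $\preceq$ is the positive semidefinite order. From now on, $I$ denotes an identity matrix.

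In Sections 6.1–6.3 the table is $(m,\eta,T)$-two-mode, and $D,J,\ell$ are as in Theorem 3. We repeatedly use the bounds
$$
n,L,T,m,1/\varepsilon\le D,\qquad(2\eta)^{J-1}\le D^{-50},\qquad J=O(\log D),\qquad\ell+m\le D^2/2 .
$$

Let $\mu_t$ be the law of the state at time $t$. Condition 1 on the diagonal shows that any two rows of the $m$-step chain on $Q$ are within $2\eta$ in $\ell_1$. That chain therefore has a unique stationary law $\pi$, and
$$
\|\mu_t-\pi\|_1\le2\eta^{\lfloor t/m\rfloor}.\tag{3}
$$

### 6.1 A recurrence for the pair chain

**Lemma 5.** *For every $j\ge0$ one can write*
$$
P^{mj}=\sum_{h=0}^J\gamma_{j,h}P^{mh}+E_j,\qquad|\gamma_{j,h}|\le50(j+1),\qquad\|E_j\|\le84(j+1)(2\eta)^{J-1}.
$$

*Proof.* Write $S=P^m=UV+E$. Here $U$ has rows $(\lambda(x),1-\lambda(x))$, the two rows of $V$ are $\nu$ and $\nu_\Delta$, and $\|E\|\le\eta$. Define
$$
R(z)=(I-zE)^{-1},\qquad M(z)=I_2-zVR(z)U,\qquad d(z)=\det M(z).
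$$
For small $|z|$, the Woodbury identity gives
$$
(I-zS)^{-1}=R+zRUM^{-1}VR,\qquad M^{-1}=I_2+zV(I-zS)^{-1}U .
$$
Each $VS^iU$ is stochastic, so the entries of $M^{-1}$ have Taylor coefficients in $[0,1]$. The coefficients $b_j$ of $1/d=\det M^{-1}$ therefore satisfy $|b_j|\le j+1$.

The function
$$
C(z):=d(z)(I-zS)^{-1}=dR+zRU\,\mathrm{adj}(M)\,VR
$$
extends analytically to $|z|<1/\eta$. On the circle of radius $r=1/(2\eta)\ge2$ we have
$$
\|R\|\le2,\qquad\|M\|\le3r,\qquad|d|\le9r^2,\qquad\|\mathrm{adj}\,M\|\le6r .
$$
Thus $\|C\|\le42r^2$ on that circle, and Cauchy's estimate gives $\|C_i\|\le42r^{2-i}$ for the Taylor coefficients. On $|z|=2$ we similarly have $|d|\le25$, so $\sum_i|d_i|\le50$.

Comparing coefficients gives
$$
S^j=\sum_{i\le j}b_{j-i}C_i,\qquad C_i=\sum_{h\le i}d_{i-h}S^h .
$$
The terms with $i\le J$ form the required combination of low powers. The other terms have total norm at most $84(j+1)r^{1-J}$. ∎

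### 6.2 From short words to long words

Define the positive semidefinite matrices
$$
\Gamma_j=\mathbb E_{u\in\Sigma^j}(\pi A_u)^{\top}(\pi A_u),\qquad
\Xi_j=\mathbb E_{v\in\Sigma^j}(A_vf)(A_vf)^{\top},\qquad
\bar\Xi=\sum_{h<\ell+m}\Xi_h .
$$
The matrix $\Gamma_j$ is the joint law of two independent stationary states after $j$ shared letters. Its trace is the meeting probability of Section 1.3. As a measure on $Q^2$, it equals $\Gamma_0P^j$. As a function on $Q^2$, the matrix $\Xi_j$ equals $P^j\Xi_0$.

**Lemma 6.** *Put $\theta=D^{-40}$. For every $i\le D^2$,*
$$
\Gamma_i\preceq D^3(\Gamma_\ell+\theta I),\qquad\Xi_i\preceq D^3(\bar\Xi+\theta I).
$$

*Proof.* For $j\le D^2$, Lemma 5 gives $\sum_h|\gamma_{j,h}|\le D^3$ and $\|E_j\|\le D^{-47}$.

Stationarity gives $\pi A_u=\mathbb E_a\,\pi A_{au}$, so $\Gamma_j\preceq\Gamma_{j+1}$ by Jensen's inequality. Every probability vector $y$ satisfies $y^\top y\preceq\mathrm{diag}(y)$, so $\Gamma_i\preceq\mathrm{diag}(\pi)$ for all $i$.

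Take $j=\lfloor D^2/m\rfloor$. By condition 2, the off-diagonal mass of $\Gamma_{mj}$ is at most $2^{-\lfloor D/2\rfloor}\le D^{-47}$. Its marginals equal $\pi$, so it is within $2D^{-47}$ of $\mathrm{diag}(\pi)$ in entrywise $\ell_1$ norm. Lemma 5 and monotonicity now give
$$
\mathrm{diag}(\pi)\preceq D^3\Gamma_\ell+3D^{-47}I,
$$
which proves the first inequality.

For the second, write $i=mj+i_0$ with $0\le i_0<m$. Then
$$
\Xi_i=\sum_{h\le J}\gamma_{j,h}\Xi_{mh+i_0}+E_j\Xi_{i_0}.
$$
The sum is at most $D^3\bar\Xi$ in the semidefinite order. The last matrix is symmetric with entries of size at most $D^{-47}$, so its operator norm is at most $D^{-46}$. ∎

Let $g(w)=\pi A_wf$. This is the mean label of a long word that ends in $w$.

**Lemma 7.** *Suppose that we are given rational numbers $\hat g(w)$ of bit length $O(\log D)$, with $|\hat g(w)-g(w)|\le D^{-19}$ for all $|w|\le2\ell+m$. There is a deterministic procedure, running in time $\mathrm{poly}(k^\ell,D)$, which computes a number $\tilde g(x)$ for each word $x$ with $|x|\le D^2$. For every $t\le D^2$ it satisfies*
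$$
\mathbb P_{x\in\Sigma^t}\{|\tilde g(x)-g(x)|>1/2\}\le2D^{-4}.
$$

*Proof.* Let $x=a_1\cdots a_t$, and let $c_0$ be the uniform measure on $\Sigma^\ell$. By linear programming, search for $c_1,\dots,c_t\in\mathbb R^{\Sigma^\ell}$ such that, for all $i$ and all $|v|<\ell+m$,
$$
\|c_i\|_1\le D^5,\qquad
\Big|\sum_uc_i(u)\hat g(uv)-\sum_uc_{i-1}(u)\hat g(ua_iv)\Big|\le4D^{-14}.\tag{4}
$$
Return $\sum_uc_t(u)\hat g(u)$, or $0$ if there is no solution.

For the analysis, put $y_i=\pi A_{a_1\cdots a_i}$ and $b_i=A_{a_{i+1}\cdots a_t}f$. By Lemma 6, each of the quantities
$$
y_i(\Gamma_\ell+\theta I)^{-1}y_i^\top,\qquad b_i^\top(\bar\Xi+\theta I)^{-1}b_i
$$
has expectation at most $nD^3\le D^4$. With probability at least $1-2D^{-4}$, all $2t$ of them are at most $D^{10}$. Assume that this holds, and write $\Phi(c)=\sum_uc(u)\pi A_u$. Note that $\Phi(c_0)=\pi$.

*Feasibility.* For $i\ge1$, choose
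$$
c_i(u)=k^{-\ell}\,y_i(\Gamma_\ell+\theta I)^{-1}(\pi A_u)^\top .
$$
Cauchy–Schwarz gives $\|c_i\|_1\le D^5$. Also $y_i-\Phi(c_i)=\theta y_i(\Gamma_\ell+\theta I)^{-1}$, so
$$
\|y_i-\Phi(c_i)\|_1\le\sqrt{n\theta}\,D^5\le D^{-14}.
$$
Since $y_i=y_{i-1}A_{a_i}$, the difference in (4) is at most $2D^{-14}$ when computed with $g$. Replacing $g$ by $\hat g$ adds at most $2D^{-14}$.

*Accuracy.* Take any solution of (4), and put $e_i=\Phi(c_i)-\Phi(c_{i-1})A_{a_i}$. Then $\|e_i\|_1\le2D^5$, and $|e_iA_vf|\le6D^{-14}$ for all $|v|<\ell+m$. Consequently
$$
e_i(\bar\Xi+\theta I)e_i^\top\le36D^{-26}+4D^{-30}\le49D^{-26}.
$$
Cauchy–Schwarz in this quadratic form gives $|e_ib_i|\le7D^{-8}$. The bound holds for every solution, so it does not matter that $e_i$ may depend on later letters. Telescoping gives
$$
|\Phi(c_t)f-g(x)|=\Big|\sum_{i=1}^te_ib_i\Big|\le7D^{-6}.
$$
The returned value is within $D^{-14}$ of $\Phi(c_t)f$. ∎

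### 6.3 Proof of Theorem 3

If $L<3\ell+m$, query $y\mathbf 1\{x=w\}$ with tolerance $k^{-L}/2$ for every $w\in\Sigma^L$. This recovers the target exactly. Otherwise, run the following algorithm.

1. For each $|w|\le2\ell+m$, query $y\mathbf 1\{x\text{ ends in }w\}$ with tolerance $k^{-|w|}D^{-20}$. Rescale by $k^{|w|}$ and round to obtain $\hat g(w)$.
2. Generate $D^2$ independent uniform words $x_i$ of length $t_0=\lfloor D^2/2\rfloor$. For $v\in\Sigma^{L-\ell}$, define $h_i(v)=\mathrm{sign}\,\tilde g(x_iv)$.
3. For each prefix $p\in\Sigma^\ell$ and each $i$, estimate $\mathbb P_v\{h_i(v)\ne F(pv)\}$ to within $\varepsilon/4$. This takes one query of tolerance $\varepsilon k^{-\ell}/4$. Let $i(p)$ minimize the estimate.
4. Predict $h_{i(p)}(v)$ on the word $pv$.

The cost is $\mathrm{poly}(k^\ell,D)$. Step 1 estimates $\mu_{L-|w|}A_wf$. Since $L-|w|\ge\ell$, inequality (3) shows that this is within $2D^{-50}$ of $g(w)$. Lemma 7 therefore applies.

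Put $z_i=q_0\cdot x_i$. By condition 2, the word $x_i$ sends every state to $z_i$, except with probability $n2^{-\lfloor t_0/T\rfloor}\le D^{-4}$. When it does, $g(x_iv)=f(z_i\cdot v)$. The word $x_iv$ is uniform and has length at most $D^2$, so
$$
\mathbb P_{x_i,v}\{h_i(v)\ne f(z_i\cdot v)\}\le3D^{-4}.
$$

A fresh draw from $\mu_{t_0}$ differs from all the $z_i$ with probability
$$
\sum_q\mu_{t_0}(q)(1-\mu_{t_0}(q))^{D^2}\le n/D^2 .
$$
By (3), the law of $q_0\cdot p$ is within $2D^{-50}$ of $\mu_{t_0}$ in total variation. It follows that
$$
\mathbb E\,\min_i\mathbb P_v\{h_i(v)\ne F(pv)\}\le\frac n{D^2}+2D^{-50}+D^2\cdot3D^{-4}\le\frac\varepsilon2,
$$
where the expectation is over $p$ and the $x_i$. The selection in step 3 loses at most another $\varepsilon/2$. ∎

### 6.4 Proof of Theorem 2

Call the original table the *base*, and call the transitions in $Z$ *edits*. Put $r=|Z|$, and let $t_e$ be the new target of the edit $e$. Set
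$$
m=\lceil\kappa\ln n\rceil,\qquad m'=(K+1)m,\qquad\beta=\frac{rm'}{kn}.
$$
Since $m'=O(\ln^2n)$, we have $\beta\le\sigma^{-3/4}$ for large $n$. Expansion implies that after at least $m$ base steps, from any start, each state has probability within $n^{-2}$ of $1/n$.

We verify the two conditions of Definition 5.

**Lemma 8.** *With probability $1-o(1)$, condition 1 holds at time $m'$ with $\eta=9\sigma^{-1/2}$, where $\nu$ is uniform off the diagonal and $\nu_\Delta$ is uniform on the diagonal.*

*Proof.* Let $h(e,e')$ be the expected number of uses of $e'$ by a base walk of length $m'$ from $t_e$. It depends on the random targets only through $t_e$. The base chain is doubly stochastic, so $\mathbb E\,h(e,e')=m'/(kn)$. Define
$$
W_1=\sum_{e_0,\dots,e_K}\ \prod_{i=1}^Kh(e_{i-1},e_i),\qquad
W_2=\sum_{j=1}^K\ \sum_{e_1,\dots,e_j}h(e_1,e_2)\cdots h(e_j,e_1),
$$
where the edits in each sum are distinct. The factors of each product are independent. Hence $\mathbb EW_1\le r\beta^K\le n^{-2}$ and $\mathbb EW_2\le2\beta$. By Markov's inequality,
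$$
W_1+KW_2\le\sigma^{-1/2},
$$
except with probability $(2K+1)\sigma^{-1/4}=o(1)$. Fix targets for which this holds.

Consider the walk in the edited table from any state, and suppose that it uses an edit during steps $Km+1,\dots,m'$. There are two cases.

- *It makes at least $K+1$ uses of edits by time $m'$.* The first $K+1$ edits used are either distinct, or contain a simple cycle that starts at one of $K$ positions. By the strong Markov property, this has probability at most $W_1+KW_2$.
- *It makes at most $K$ uses.* Then some use is immediately preceded by $m$ steps without an edit. Those steps follow the base, so this has probability at most $m'\cdot2r/(kn)=2\beta$.

The total probability is at most $2\sigma^{-1/2}$.

Now start the pair chain at $x$, and let $\lambda(x)$ be the probability that it has not merged by time $Km$. Replacing the last $m$ steps by base steps changes the outcome with probability at most $4\sigma^{-1/2}$. Those base steps bring an off-diagonal pair within $1/n$ of $\nu$ in $\ell_1$, and a diagonal pair within $1/n$ of $\nu_\Delta$. The total $\ell_1$ error is at most $8\sigma^{-1/2}+1/n\le\eta$. ∎

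**Lemma 9.** *With probability $1-o(1)$, condition 2 holds with*
$$
T=16(m+1)k^{m+1}(m'+m+1).
$$

*Proof.* We first find an edit that can be approached without using any edit. Run the base walk from a uniform state. Each step uses an edit with probability $u=r/(kn)$. Let $u_j$ be the probability that the first use occurs at step $j$. By stationarity, $u_j$ is nonincreasing in $j$. Splitting a use at step $2m+1$ according to the time of the first use gives
$$
u\le\sum_{j\le m}2u\,u_j+\sum_{j=m+1}^{2m+1}u_j\le2mu^2+(m+1)u_{m+1}.
$$
Thus $u_{m+1}\ge u/(2(m+1))$.

For an edit $e=(p,a)$, let $\alpha_e$ be the fraction of words $w\in\Sigma^m$ for which the unique base path labelled $w$ and ending at $p$ avoids $Z$. Then $u_{m+1}=\sum_e\alpha_e/(kn)$. Some edit $e=(p,a)$ therefore has $\alpha_e\ge1/(2(m+1))$. Fix it before the targets are drawn.

Let $p'$ be the base preimage of $t_e$ under $a$. Let $\alpha'$ be the fraction of $w\in\Sigma^m$ for which the base path labelled $wa$ and ending at $t_e$ meets $Z$. Since $t_e$ is uniform, $\mathbb E\alpha'\le(m+1)/\sigma$. So $\alpha'\le\sigma^{-1/2}$ with probability $1-o(1)$. On this event $(p',a)\notin Z$. Hence $p'\ne p$, and the letter $a$ merges $(p,p')$ in the edited table.

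For at least a $1/(4(m+1))$ fraction of the words $w$, both base paths labelled $w$ and ending at $(p,p')$ avoid $Z$. Let $Y$ be the set of their starting pairs. By expansion, one starting pair accounts for at most a $2/N$ fraction of the words, so $\nu(Y)\ge1/(8(m+1))$. Every pair in $Y$ is merged by some word of length $m+1$.

By Lemma 8, after $m'$ steps any pair lies in $Y$ or on the diagonal with probability at least
$$
\nu(Y)-\eta\ge\frac1{16(m+1)} .
$$
It therefore merges within $m'+m+1$ steps with probability at least $k^{-m-1}/(16(m+1))$. Repeating this for $16(m+1)k^{m+1}$ rounds proves the claim. ∎

The edited table is thus $(m',9\sigma^{-1/2},T)$-two-mode with probability $1-o(1)$, and $T=n^{O(1)}$. This property does not involve $q_0$, $f$, $L$ or $\varepsilon$. In Theorem 3 we obtain
$$
J=O\Big(\frac{\ln(nL/\varepsilon)}{\ln\sigma}\Big),\qquad
\ell=m'J=O\big(K^2\ln(nL/\varepsilon)\big),
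$$
which gives the stated cost. ∎

### 6.5 Proof of Corollary 2

A uniform permutation table lies in $\mathcal G_n$ with probability $1-o(1)$. Conditionally on this, Lemma 3 with $s=n$ gives $\mathrm{Pred}(F)\le3/n!$. Lemma 1 with $H=0$ proves the lower bound.

For the upper bound we use two published facts.

- Bordenave and Collins [BC19] prove strong convergence for tensor squares of independent uniform permutation matrices. In particular, consider a fixed linear combination of words acting on mean-zero functions of off-diagonal pairs. With probability $1-o(1)$, its norm is at most its norm in the regular representation of the free group, plus $o(1)$.
- Haagerup's inequality [Haa79] bounds the latter norm, for a combination of reduced words of length $t$, by $t+1$ times the $\ell_2$ norm of the coefficients.

With probability $1-o(1)$, the operator $P^{10}$ therefore has norm at most $11k^{-5}+o(1)\le1/2$ on these functions. This makes the table $50$-expanding. Apply Theorem 2 with $\sigma=n$. ∎

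## References

[AS18] E. Abbe and C. Sandon. Provable limitations of deep learning. arXiv:1812.06369, 2018.

[AC15] D. Angluin and D. Chen. Learning a random DFA from uniform strings and state information. ALT, 2015.

[AEKR10] D. Angluin, D. Eisenstat, L. Kontorovich and L. Reyzin. Lower bounds on learning random structures with statistical queries. ALT, 2010.

[BC19] C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. Annals of Mathematics 190, 2019.

[Che26] Y. Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.

[DSV23] A. Daniely, N. Srebro and G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. NeurIPS, 2023.

[DV21] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.

[Dix69] J. D. Dixon. The probability of generating the symmetric group. Mathematische Zeitschrift 110, 1969.

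[FR17] B. Fish and L. Reyzin. Open problem: meeting times for learning random automata. COLT, 2017.

[GFNL25] G. Giapitzakis, K. Fountoulakis, E. Nichani and J. D. Lee. On the statistical query complexity of learning semiautomata: a random walk approach. arXiv:2510.04115, 2025.

[GLS25] N. Golowich, A. Liu and A. Shetty. Provably learning from modern language models via low logit rank. Preprint, 2025.

[Haa79] U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. Inventiones Mathematicae 50, 1979.

[HKZ12] D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. JCSS 78, 2012.

[KST09] A. Kalai, A. Samorodnitsky and S.-H. Teng. Learning and smoothed analysis. FOCS, 2009.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM 45, 1998.

[KV94] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. JACM 41, 1994.

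[LM25] A. Liu and A. Moitra. Model stealing for any low-rank language model. STOC, 2025.

[MKKZ23] G. Mahajan, S. Kakade, A. Krishnamurthy and C. Zhang. Learning hidden Markov models using conditional samples. COLT, 2023.

[QS22] M. Quattropani and F. Sau. On the meeting of random walks on random DFA. arXiv:2204.02827, 2022.

[ST04] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. JACM 51, 2004.

[Z+18] F. Zhang et al. Persistent fault analysis on block ciphers. IACR TCHES, 2018.
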